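# Polynomial Disguises of Linear Programs: The Tradeoff between Leakage, Size and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collaborative search log sanitization, like many protocols for private optimization, hands a randomly transformed linear program to an untrusted solver. Particular transformations have been broken, but these attacks do not show what a better one could achieve. We study all one-round transformations whose entries are integer-valued polynomials of degree at most $\Delta$ in the private coefficients, and whose answer is decoded by a rational function of degree at most $\Delta$. Suppose that the input has precision $B$, the optimal value is recovered to $B/2$ bits, and the transformed program has $s$ entries of $RB$ bits. We prove that, once $B\ge C\Delta^2s^6R$ for an absolute constant $C$, an unbounded solver distinguishes two inputs with the same optimum with advantage $\Omega(1/(s^3R))$. This holds for every input-independent key distribution. With two constructions, it determines the cost of security up to a polynomial: for fixed dimensions and a sufficiently large fixed degree, the least expansion $sR$ that gives leakage $\gamma\in[2^{-B},1/2]$ is $\min\{B,1/\gamma\}^{\Theta(1)}$. Transformations of constant size and degree with $\mathrm{poly}(B)$-bit entries also fail against a polynomial-time solver. In contrast, if one-way functions exist, there is a computationally secure transformation of degree one whose size is polynomial in the dimensions, the precision and the security parameter.

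**Index Terms**—Search Log, Linear Programming, Problem Transformation, Secure Multiparty Computation, Lower Bounds

## 1 Introduction

Organizations that pool their data often have to solve a joint optimization problem before releasing anything. In the collaborative search log sanitization (CELS) protocol of Hong, Vaidya, Lu, Karras and Goel [1], each user contributes a linear constraint on how many query-url pairs may be sampled. The coefficients of that constraint encode the user's search history. The parties therefore multiply the constraints by random matrices, permute the variables, and pass the result to an external solver.

This approach belongs to a long line of work on *transformation-based* linear programming [2]–[6]. Its appeal is that the parties only add and multiply, and the solver runs ordinary software on a program of about the original size. General secure computation [7] must instead protect every comparison made while solving.

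The security of the approach has been much less satisfactory. Several transformations were attacked and then revised [8]–[10]. Laud and Pankova [11] proposed an indistinguishability definition and argued that transformations of the known geometric kind cannot meet it. Their arguments leave room for other designs. The transformed polyhedron need not resemble the original, the key may have any distribution, and the entries may be nonlinear in the data. Can any such transformation hide the input without greatly enlarging it?

### 1.1 Contributions

We answer this question for *polynomial disguises* (Definition 1). These have one round, a polynomial encoder and a rational decoder. No geometric relation between the two programs is assumed. A disguise has a size $s$, a degree $\Delta$, and a stretch $R$, which is the bit length of its entries divided by the input precision $B$. Its *expansion* is $sR$.

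- **Leakage.** Our main result is that every disguise has statistical leakage at least $1/(10^5s^3R)$ whenever $B\ge C\Delta^2s^6R$ (Theorem 1). The dependence on $s$ is polynomial, although the transformed program can have exponentially many bases. The key may depend on $B$, the answer may be approximate, and the solver may be told the optimum.
- **Efficient Attack.** The distinguisher of Theorem 1 need not be efficient. For constant size and degree and $R=\mathrm{poly}(B)$, we give a test with running time $\mathrm{poly}(B)$ and advantage $\Omega(1/R)$ for large $B$ (Theorem 2).
- **Cost of Security.** Two constructions, assembled from known techniques, complement these bounds (Theorems 3 and 4). For fixed dimensions, a large enough fixed degree and $2^{-B}\le\gamma\le1/2$, the least expansion with leakage $\gamma$ is $\min\{B,1/\gamma\}^{\Theta(1)}$ (Theorem 5). Assuming one-way functions, the second construction is computationally secure and has polynomial size in all dimensions.

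Thus secure transformations exist, but negligible statistical leakage forces the expansion to grow as a power of the precision. The lower bounds are asymptotic and say nothing at machine word length. They do not cover interaction, or encoders that round, divide or take remainders of data-dependent values.

Sec. 2 defines the model, and Sec. 3 proves the lower bounds. Sec. 4 presents the constructions, which are analyzed in Sec. 5. Sec. 6 discusses earlier work, and Sec. 7 concludes.

## 2 Preliminaries

We write $\log$ for the base-2 logarithm and $C$ for a sufficiently large absolute constant.

### 2.1 The Private Program

Fix $m\ge2$ users, $n\ge1$ variables and a precision $B\ge2$, and let $U=2^B$. An input is a matrix $a\in\{0,\dots,3U\}^{m\times n}$. It defines the packing program

$$
\mathrm{val}(a)=\max\Big\{\sum_{i=1}^n x_i:\ \sum_{i=1}^n a_{ji}x_i\le U\ \ (1\le j\le m),\quad 0\le x_i\le1\Big\}.\tag{1}
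$$

This is a fixed-point version of the relaxed maximum output count program in [1, Appendix B], with a cap on each variable. A lower bound for (1) also applies to any larger class of linear programs.

### 2.2 Disguises

The solver receives a program in standard form, $\min\{c^\top z:Gz=h,\ z\ge0\}$, with at least one constraint and one variable. We identify it with its *tableau*

$$
y=\begin{pmatrix}G&h\\ c^\top&0\end{pmatrix},
$$

which has a fixed shape and $s\ge4$ entries.

**Definition 1 (Polynomial Disguise):** Let $s,R,\Delta$ be positive integers. A disguise of size $s$, stretch $R$ and degree $\Delta$ consists of a random key $\rho$, drawn independently of $a$, and two maps for each key.

1. The encoder $E_\rho(a)$ is a tableau with $s$ entries. Each entry is a polynomial in $a$ of degree at most $\Delta$. On inputs, its values are integers of absolute value at most $2^{RB}$.
2. The decoder $F_\rho(a,z)$ is a ratio of two real polynomials of degree at most $\Delta$.

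A key is *correct on $a$* if $E_\rho(a)$ has an optimal solution and, for every optimal solution $z$, the number $F_\rho(a,z)$ is defined and lies within $2^{-B/2}$ of $\mathrm{val}(a)$. For each input, the key must be correct with probability at least $7/8$.

Everything may depend on $m,n,B$, and the maps may depend arbitrarily on the key. Some restriction on the two maps is necessary, since otherwise either could solve (1) itself. Row mixing, linear changes of variables, shifts, permutations and padding, with fixed-point keys drawn independently of the data, all have degree one.

### 2.3 Privacy Notion

**Definition 2 (Leakage):** The leakage of a disguise is the largest total variation distance between $E_\rho(a)$ and $E_\rho(a')$, over inputs $a,a'$ for which (1) has the same unique optimal solution.

This definition allows the solver to learn the optimum. Our constructions will hide the optimum as well.

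For illustration, consider the transformation in [1]. Its constraints are $Tx+Fw=b\mathbf1$, where $w$ holds the slack variables, $F$ is a secret positive diagonal matrix, and $b$ is determined by the privacy parameters. Here $T_{ji}=\ln(c_i/(c_i-c_{ij}))$, where $c_{ij}$ is user $j$'s count of query-url pair $i$ and $c_i$ is the total count. The solver receives $AT\Pi$, $AF$, $bA\mathbf1$ and the permuted totals, where $A$ has full column rank and $\Pi$ is a permutation.

Any left inverse of $AF$ maps $A$ to $F^{-1}$. It therefore yields $F^{-1}T\Pi$ and $bF^{-1}\mathbf1$, hence $T\Pi$, and hence every $c_{ij}$ up to the naming of the pairs. This attack, like those in [9], [10], depends on the form of one transformation. The next section does not.

## 3 Leakage Lower Bound

The proof has three steps. A correct disguise must pass through a degenerate tableau near a change of the optimal basis of (1). Moving away from that point increases a suitable volume. If the leakage were small, this increase could be repeated more often than the length of the entries allows.

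### 3.1 Two Polynomial Inequalities

**Lemma 1:** Let $g$ be a real univariate polynomial of degree at most $k$, where $k\ge1$. Let $M=\max_{[-V,V]}|g|$ and $U_0=2^{\lceil3B/4\rceil}$.

(a) If $S\subseteq[-V,V]$ is a set of at least $2k$ integers, then $M\le(22V/|S|)^k\max_S|g|$.

(b) If $V=U$ and $g$ has a root in $[-U_0,U_0]$, then $|g(1)|\le4k^22^{-B/4}M$.

*Proof:* For (a), choose $k+1$ points of $S$ whose consecutive gaps are at least $\omega=|S|/(2k)$. On $[-V,V]$, the $j$th Lagrange basis polynomial is bounded by $(2V/\omega)^k/(j!(k-j)!)$. These bounds sum to $(4V/\omega)^k/k!\le(8eV/|S|)^k$.

For (b), Markov's inequality [12] gives $|g'|\le k^2M/U$ on $[-U,U]$. The root is within $U_0+1\le4\cdot2^{3B/4}$ of $1$. □

### 3.2 Correct Disguises Must Cross

For an integer $t\in[-U,U]$, define the input $a(t)$ by $a_{11}=2U$ and $a_{21}=2U-t$, with all other entries zero. Writing $\tau=t/U$, we have

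$$
\mathrm{val}(a(t))=n-1+\frac1{\max\{2,\,2-\tau\}}.\tag{2}
$$

For every $t>0$, the second constraint is slack and the unique optimum is $(1/2,1,\dots,1)$.

Each key defines a polynomial *curve* $y(t)=E_\rho(a(t))$ in $\mathbb R^s$, which we extend to real $t$. Let $\mathcal P$ be the set of all minors of the tableau, regarded as polynomials in its $s$ entries. Then $|\mathcal P|<2^s$, and each minor has degree at most $D=\lfloor\sqrt s\rfloor$.

**Definition 3 (Crossing):** A curve *crosses* $p\in\mathcal P$ if $p(y(t))$ is not identically zero and has a root in $[-U_0,U_0]$.

**Lemma 2:** Suppose that a tableau has an optimal solution. Then there is a square submatrix $G_{IJ}$ such that $z_J=G_{IJ}^{-1}h_I$, with the other coordinates zero, is optimal for every tableau whose minors have the same signs in $\{-,0,+\}$.

*Proof:* Let $I$ be a maximal independent set of rows of $G$, and let $J$ be a primal and dual feasible basis. Optimality is certified by four conditions:

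- $\det G_{IJ}\ne0$;
- all minors of $(G\ h)$ of order $|I|+1$ vanish;
- $z_J\ge0$;
- all reduced costs are nonnegative.

By Cramer's rule and the Schur complement formula, each coordinate of $z_J$ and each nonbasic reduced cost is a signed minor divided by $\det G_{IJ}$. All four conditions therefore depend only on signs of minors. □

**Lemma 3:** If $B\ge C\Delta^2s$, the curve crosses some $p\in\mathcal P$ with probability at least $1/2$.

*Proof:* Let $S_+\subseteq\{1,\dots,U_0\}$ and $S_-\subseteq\{-U_0,\dots,-1\}$ be the sets of $t$ for which the key is correct on $a(t)$. Each set misses at most $1/8$ of its range in expectation. With probability at least $1/2$, both therefore have size at least $U_0/2$. Fix such a key, and suppose that its curve crosses no minor.

Every minor then has constant sign on $[-U_0,U_0]$. By Lemma 2, one basis gives an optimal solution $z(t)$ on this whole interval. Its coordinates are ratios of polynomials of degree at most $\Delta D$, with a common nonvanishing denominator. Clearing this denominator, we obtain

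$$
F_\rho(a(t),z(t))-(n-1)=P(t)/Q(t)\qquad(t\in S_+\cup S_-),
$$

where $P,Q$ have degree at most $2\Delta^2D$ and $Q$ has no zero on $S_+\cup S_-$. Normalize so that $\max_{[-U_0,U_0]}|Q|=1$. Put $k=2\Delta^2D+1$ and

$$
g_+=2P-Q,\qquad g_-=(2-\tau)P-Q.
$$

By (2), $|g_+|\le2\cdot2^{-B/2}$ on $S_+$ and $|g_-|\le3\cdot2^{-B/2}$ on $S_-$. Lemma 1(a) extends both bounds to $[-U_0,U_0]$ at the cost of a factor $44^k$. Since $\tau Q=(2-\tau)g_+-2g_-$, we get $|\tau Q|\le12\cdot44^k2^{-B/2}$ on that interval.

On the integers of $[U_0/2,U_0]$ we have $\tau\ge2^{-B/4}/2$, so $|Q|\le24\cdot44^k2^{-B/4}$ there. A second use of Lemma 1(a) gives $1\le24\cdot44^{2k}2^{-B/4}$. This is false for $B\ge C\Delta^2s$. □

### 3.3 A Volume That Detects Crossing

By Lemma 1, a crossed minor is much smaller at $y(1)$ than at a typical point far along the curve. However, it is only one of exponentially many minors. To amplify the effect, we consider all its polynomial multiples. In sufficiently high degree, these fill half the dimensions of the relevant space.

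Set $d=3sD$, and let $N$ be the number of monomials of degree at most $d$ in $s$ variables. Then

$$
\log N\le s\log(d+1)\le3s^{3/2}.
$$

Let $v(y)\in\mathbb R^N$ list these monomials evaluated at $y$. In this subsection, $Y$ and $Z$ are nonempty sets of integer points in $[-2^{RB},2^{RB}]^s$. We use the following notation.

- $\|g\|_Y=\max_{y\in Y}|g(y)|$.
- $H_Y(j)$ is the dimension of the space of functions on $Y$ given by polynomials of degree at most $j$.
- $r(Y)=H_Y(d)$, which is the rank of $\{v(y):y\in Y\}$.
- $\mathrm{Vol}_k(Y)=\max_{y_1,\dots,y_k\in Y}\|v(y_1)\wedge\dots\wedge v(y_k)\|_2$.

The vectors $v(y)$ are integral and have length at most $\sqrt N\,2^{dRB}$. Hence

$$
0\le\tfrac1k\log\mathrm{Vol}_k(Y)\le4s^{3/2}RB\qquad(1\le k\le r(Y)).\tag{3}
$$

The next lemma is a classical growth bound for Hilbert functions. We include a proof.

**Lemma 4:** $H_Z(d-D)\ge H_Z(d)/2$.

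*Proof:* Order the monomials by degree and then lexicographically. Call a monomial *standard* if, on $Z$, it is not a linear combination of earlier ones. There are $H_Z(j)$ standard monomials of degree at most $j$. Every divisor of a standard monomial is standard, since multiplication preserves the order.

Let each standard monomial $y^\mu$ of degree at most $j$ send weight $\mu_i$ to $y^\mu/y_i$ for each $i$ with $\mu_i>0$, and weight $j-|\mu|$ to itself. It sends $j$ in total. Every recipient $y^\nu$ of positive weight is standard and has degree at most $j-1$. It receives at most $\sum_i(\nu_i+1)+j-|\nu|=j+s$. Thus $jH_Z(j)\le(j+s)H_Z(j-1)$.

For $j>d-D$ we have $j/(j+s)\ge1-1/(2D)$. Multiplying $D$ such inequalities proves the claim. □

**Lemma 5:** Suppose that $\|g\|_Y\le\alpha\|g\|_Z$ for every polynomial $g$ of degree at most $d$. Then $r(Y)\le r(Z)$, and every integer $k$ with $\frac34r(Z)\le k\le r(Y)$ satisfies

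$$
\mathrm{Vol}_k(Y)\le(4\alpha N)^k\,\mathrm{Vol}_k(Z).\tag{4}
$$

Suppose also that $p$ has degree at most $D$ and no zero on $Z$. If, for some $\beta\le1$, we have $\|pg\|_Y\le\beta\alpha\|pg\|_Z$ for all $g$ of degree at most $d-D$, then the right side of (4) may be multiplied by $\beta^{k/3}$.

*Proof:* Let $r=r(Z)$, and choose $z_1,\dots,z_r\in Z$ attaining $\mathrm{Vol}_r(Z)$. By maximality and Cramer's rule, each $v(z)$ with $z\in Z$ is a combination of the $v(z_j)$ with coefficients in $[-1,1]$. For $g$ of degree at most $d$, write $\hat g=(g(z_1),\dots,g(z_r))$. Then $\|g\|_Z\le N\|\hat g\|_2$, and $g\mapsto\hat g$ maps onto $\mathbb R^r$.

If $\hat g=0$, then $g$ vanishes on $Y$. Hence each $y\in Y$ has a representation $v(y)=\sum_jc_j(y)v(z_j)$, and $r(Y)\le r$. Since $g(y)=\langle c(y),\hat g\rangle$, the first hypothesis gives $\|c(y)\|_2\le\alpha N$.

Take $y_1,\dots,y_k\in Y$, and let $\xi=c(y_1)\wedge\dots\wedge c(y_k)$. Expanding in the vectors $v(z_j)$ and applying Cauchy–Schwarz gives

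$$
\|v(y_1)\wedge\dots\wedge v(y_k)\|_2\le\binom rk^{1/2}\|\xi\|_2\,\mathrm{Vol}_k(Z)\le2^k\|\xi\|_2\,\mathrm{Vol}_k(Z).\tag{5}
$$

As $\|\xi\|_2\le(\alpha N)^k$, this proves (4).

For the second claim, let $W=\{\widehat{pg}:\deg g\le d-D\}$. Multiplication by $p$ is injective on functions on $Z$. Thus $\dim W=H_Z(d-D)\ge r/2$ by Lemma 4. By the second hypothesis, the projection of each $c(y)$ onto $W$ has length at most $\beta\alpha N$.

Split each factor of $\xi$ into its components in $W$ and $W^\perp$. This gives $2^k$ terms. A term with more than $r/2$ factors in $W^\perp$ is zero. Every other term has at least $k-r/2\ge k/3$ factors in $W$. Therefore $\|\xi\|_2\le(2\alpha N)^k\beta^{k/3}$, and (5) completes the proof. □

### 3.4 The Leakage Bound

From now on, a random $t$ is uniform on $\{U/2+1,\dots,U\}$ and independent of the key.

**Theorem 1:** If $B\ge C\Delta^2s^6R$, every disguise of size $s$, stretch $R$ and degree $\Delta$ has leakage at least

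$$
\frac1{10^5\,s^3R}.
$$

*Proof:* Let $K=8000s^3R$, and suppose that the leakage is at most $1/(12K)$. The inputs $a(1)$ and $a(t)$ have the same unique optimum. Hence the laws of $y(1)$ and $y(t)$ are within $1/(12K)$ in total variation.

There are finitely many possible curves, since a curve is determined by its bounded integer values on the integers of $[-U,U]$. Give each curve a *type*: the first minor that it crosses, or "none". There are at most $2^s$ types.

**(1) Linking curves.** We construct pairs $(y_i,t_i)$ for $1\le i\le K$, each distributed as $(y,t)$. Given $(y_i,t_i)$, use a maximal coupling to draw a point $w$ that has the law of $y(1)$ and differs from $y_i(t_i)$ with probability at most $1/(12K)$. Draw the curve $y_{i+1}$ conditioned on $y_{i+1}(1)=w$, and draw $t_{i+1}$ afresh.

All the links $y_i(t_i)=y_{i+1}(1)$ hold with probability at least $11/12$. By Lemma 3, the expected fraction of crossing curves is at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$. Both events occur with probability at least $1/4$.

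By pigeonholing the sequence of types, we obtain an event $\mathcal E$ of probability at least $2^{-sK}/4$ on which:

- all links hold;
- each position $i$ has a fixed type $p_i$;
- at least $K/4$ positions are *crossing*, meaning that $p_i$ is a minor.

**(2) Pruning.** Put $\theta=2^{-sK}/(8K)$. Whenever a position $i$ and a curve $f$ satisfy

$$
0<\Pr[\mathcal E,\ y_i=f]<\theta\Pr[y_i=f],
$$

remove from $\mathcal E$ all outcomes with $y_i=f$. Each pair $(i,f)$ is used at most once, so the total probability removed is at most $K\theta=2^{-sK}/8$. The remaining event, still called $\mathcal E$, has positive probability.

Let $Y_i$ be the set of values that $y_i(1)$ takes with positive probability on $\mathcal E$. Define $Y_{K+1}$ likewise from $y_K(t_K)$. Each point of $Y_i$, $i\le K$, equals $f(1)$ for a curve $f$ that survives at position $i$. Since $t_i$ is independent of $y_i$, this curve satisfies $f(t)\in Y_{i+1}$ for at least $\theta U/2$ integers $t$.

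**(3) Comparing consecutive sets.** At a crossing position, let $Z_i=\{w\in Y_{i+1}:p_i(w)\ne0\}$. At other positions, let $Z_i=Y_{i+1}$.

The hypothesis on $B$ gives $\theta U/4\ge2\Delta d$. At a crossing position, $p_i\circ f$ has at most $\Delta D$ roots. Every surviving curve therefore lies in $Z_i$ at $\theta U/4$ or more integers of $[-U,U]$. Applying Lemma 1(a) to $g\circ f$, for any $g$ of degree at most $d$, gives

$$
\max_{[-U,U]}|g\circ f|\le\alpha\|g\|_{Z_i},\qquad\alpha=(88/\theta)^{\Delta d}.
$$

In particular, $\|g\|_{Y_i}\le\alpha\|g\|_{Z_i}$. If position $i$ is crossing and $g$ is a multiple of $p_i$, then $g\circ f$ has a root in $[-U_0,U_0]$. Lemma 1(b) then improves the inequality by the factor $\beta=4(\Delta d)^22^{-B/4}$.

Write $\lambda=\log(4\alpha N)$. We have $\lambda=O(\Delta dsK)=O(\Delta s^{11/2}R)$. For large $C$, it follows that

$$
\lambda\le B/240,\qquad\log(1/\beta)\ge B/5.\tag{6}
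$$

**(4) Summing the growth.** By Lemma 5, $r(Y_i)\le r(Z_i)\le r(Y_{i+1})$. Divide $1,\dots,K+1$ into maximal runs on which $\lfloor\log_{4/3}r(Y_i)\rfloor$ is constant. The number of runs is

$$
J\le1+\log_{4/3}N\le8s^{3/2}\le K/8.
$$

Within a run, let $k$ be the rank of its first set, and put $\psi_i=\frac1k\log\mathrm{Vol}_k(Y_i)$. If $i$ and $i+1$ both lie in the run, then $\frac34r(Z_i)\le k\le r(Y_i)$. Lemma 5, the inclusion $Z_i\subseteq Y_{i+1}$ and (6) give

$$
\psi_{i+1}-\psi_i\ge\begin{cases}B/15-\lambda&\text{if position }i\text{ is crossing},\\-\lambda&\text{otherwise}.\end{cases}
$$

At least $K/4-J\ge K/8$ crossing steps lie inside runs. The total increase over all runs is thus at least

$$
\frac K8\cdot\frac B{15}-K\lambda\ge\frac{KB}{240}.
$$

By (3), it is at most $J\cdot4s^{3/2}RB\le32s^3RB$. Hence $K\le7680s^3R$, a contradiction. The leakage therefore exceeds $1/(12K)=1/(96000s^3R)$. □

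### 3.5 An Explicit Test

Summing directly over the minors loses exponentially in $s$. In return, it gives an explicit test and allows much longer entries.

**Theorem 2:** Suppose that $B\ge C\Delta^24^s\log(2R)$. There is a test that runs in time $2^s\,\mathrm{poly}(s,R,B)$ and, for every disguise with these parameters, distinguishes $E_\rho(a(1))$ from $E_\rho(a(t))$, for random $t$, with advantage at least $1/(60\cdot4^sR)$.

*Proof:* For an integer $v\ne0$, let $\varphi(v)=\lfloor\log|v|\rfloor$, and let $\varphi(0)=-B$. Define

$$
\Phi(y)=\sum_{p\in\mathcal P}\varphi(p(y)).
$$

Each minor has absolute value at most $D!\,2^{DRB}\le2^{2DRB}$. Thus $\Phi$ lies in a known interval of length $L=3\cdot2^sDRB$. The test rescales this interval to $[0,1]$ and accepts with the probability given by $\Phi$.

Put $k=\Delta D$, $\theta=1/(100\cdot4^sDR)$ and $\lambda=k\log(44/\theta)$. The hypothesis gives $\theta U/2\ge2k$. Call $t$ *typical* for a curve if

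$$
|p(y(t))|\ge2^{-\lambda}\max_{[-U,U]}|p\circ y|\quad\text{for all }p\in\mathcal P.
$$

By Lemma 1(a), each minor excludes fewer than $\theta U/2$ values of $t$. So $t$ is atypical with probability at most $2^s\theta\le1/100$.

For typical $t$, each difference $\varphi(p(y(t)))-\varphi(p(y(1)))$ is at least $-\lambda-1$. For a crossed minor it is at least $B/4-\log(4k^2)-\lambda-1$. This follows from Lemma 1(b) when $p(y(1))\ne0$, and from the choice of $\varphi(0)$ otherwise. Lemma 3 now gives

$$
\mathbb E[\Phi(y(t))-\Phi(y(1))]\ge0.49\cdot\frac B4-\log(4k^2)-2^s(\lambda+1)-2^s\theta L.
$$

The last term is $0.03B$. For large $C$, the two middle terms total at most $0.04B$. The expectation is therefore at least $B/20$, and dividing by $L$ proves the claim. □

## 4 Disguise Constructions

Theorem 1 leaves two ways to obtain small leakage. The expansion can grow with the inverse of the leakage, or it can grow with the precision. We give a construction for each. Both recover the optimum exactly for every key.

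### 4.1 Blinding Signs

Fix $m$ and $n$, and write (1) in standard form. By Lemma 2, it suffices to learn the signs of a constant number of integer polynomials in $a$. Algo. 1 obtains them by the familiar method of multiplying by a random positive number and adding a smaller one [13].

**Algorithm 1: Sign Blinding** (parameter $M$)

1. List every minor of the tableau of (1), and its negative, as $f_1(a),\dots,f_L(a)$.
2. Independently for each $j$, draw $r_j\in\{1,\dots,M\}$ with probability proportional to $1/(r_j+1)$. Draw $u_j$ uniformly from $\{0,\dots,r_j-1\}$, and draw a uniform sign $\sigma_j$.
3. Set $c_j=\sigma_j\big(2(r_jf_j(a)+u_j)+1\big)$.
4. Send the program $\min\{\sum_jc_jz_j:\ z_j+z'_j=1,\ z,z'\ge0\}$.

### 4.2 Garbling Inside a Linear Program

The second construction makes the solver evaluate a garbled circuit. We use the following standard result [14]–[16].

**Fact (Garbling):** For a Boolean circuit $\mathcal C$, one can sample a string $\Gamma$ and two equal-length labels for each input bit, with these properties. A public circuit computes $\mathcal C(w)$ from $\Gamma$ and the labels selected by $w$. Moreover, the joint law of $\Gamma$ and these labels depends only on $\mathcal C(w)$, in either of two senses:

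1. exactly, with all sizes polynomial in the total formula size of the output bits;
2. up to computational indistinguishability, with all sizes polynomial in $|\mathcal C|$ and a security parameter $\kappa$, if there are one-way functions secure against polynomial-size circuits.

The labels must be selected by affine functions of $a$. We follow the Chinese remainder approach of Applebaum, Ishai and Kushilevitz [17]. The product of the first $B+2$ primes exceeds $3U$, so the residues modulo these primes determine each coefficient.

Let $\mathcal C$ take the binary digits of all these residues, together with a one-time pad. It computes an optimal solution of (1) as nonnegative integer numerators over a common positive denominator. It outputs their binary digits, in a fixed length, masked by the pad.

**Algorithm 2: Garbled Program** (parameter $\kappa'$)

1. Garble $\mathcal C$ and draw a uniform pad. Record $\Gamma$ and the labels of the pad.
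2. For each coefficient $v$ of $a$ and each of the primes $q$, form $q$ blocks. For $j\in\mathbb Z_q$, let $\mu_j$ be the 0/1 vector that concatenates the labels for the digits of residue $j$. Block $j$ is
$$
\big(r_j(v-j),\ \mu_j+(v-j)w_j\big)\quad\text{over }\mathbb Z_q,
$$
where $r_j$ is uniform and nonzero and $w_j$ is a uniform vector. Shift the order of the blocks cyclically by a uniform amount.
3. Each block coordinate has the form $\alpha v+\beta$ modulo $q$, where the key determines $\alpha,\beta\in\{0,\dots,q-1\}$. Record the *integer* $\alpha v+\beta+qu$, with a fresh uniform $u\in\{0,\dots,2^{B+2+\kappa'}-1\}$.
4. Send the program of Lemma 6 for the public computation that reduces these integers modulo their primes, selects the blocks with first coordinate zero, and evaluates the garbled circuit.

For Step 4 we use gates that compute $\max\{0,\ell\}$ for an integer affine form $\ell$. The top bit of an integer $0\le v<2^{k+1}$ is

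$$
\max\{0,v-2^k+1\}-\max\{0,v-2^k\}.
$$

Repeating this extracts all digits. The NAND of bits $v,v'$ is $1-\max\{0,v+v'-1\}$. Polynomially many such gates therefore suffice, and we let each output bit be a gate. The next lemma is a version of the usual reduction from circuit evaluation to linear programming [18].

**Lemma 6:** Let $g_i=\max\{0,\ell_i(g_1,\dots,g_{i-1})\}$ for $1\le i\le L$. Suppose that the absolute values of the linear coefficients of each affine form $\ell_i$ sum to at most $A\ge1$. Then $g$ is the unique optimum of

$$
\min\Big\{\sum_i(3A)^{L-i}z_i:\ z_i\ge0,\ z_i\ge\ell_i(z_1,\dots,z_{i-1})\Big\}.
$$

*Proof:* For feasible $z$, put $\epsilon_i=z_i-\max\{0,\ell_i(z)\}\ge0$. Then $|z_i-g_i-\epsilon_i|\le A\max_{j<i}|z_j-g_j|$. Induction gives

$$
|z_i-g_i-\epsilon_i|\le\sum_{j<i}A^{i-j}\epsilon_j.
$$

Since $\sum_{k\ge1}3^{-k}=1/2$, the objective at $z$ exceeds that at $g$ by at least $\frac12\sum_j(3A)^{L-j}\epsilon_j$. This is positive unless $z=g$. □

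Surplus variables put this program in standard form. The recorded integers enter only its right-hand side, and they enter affinely.

## 5 Analysis

### 5.1 Security of the Constructions

**Theorem 3:** For fixed $m,n$ and every $\gamma\in(0,1/2]$, there is a disguise of constant size, constant degree and stretch $O(1/\gamma)$ whose leakage is at most $\gamma$.

*Proof:* We use Algo. 1. Each $c_j$ is odd, so the unique optimum has $z_j=\mathbf1[c_j<0]$. Also, $\sigma_jc_j>0$ exactly when $f_j(a)\ge0$. Given the key, the indicator of each sign pattern of the minors is thus a polynomial in $z$ of constant degree.

By Lemma 2, each attainable pattern expresses $\mathrm{val}(a)$ as a ratio of polynomials of constant degree. Weight the numerators by the pattern indicators and add them, and do the same for the denominators. The ratio of the two sums is an exact decoder of constant degree.

For privacy, fix $j$ and drop the subscript. The sign of $c$ is uniform and independent of $|c|$. We have $|c|=2(rw+u')+1$, where $w=\max\{f,-1-f\}$ and $u'$ is uniform on $\{0,\dots,r-1\}$. Here $0\le w\le W$ for an integer $W=2^{O(B)}$.

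Let $V=(W+1)^2$ and $Z=\sum_{r=1}^M1/(r+1)\le\ln(M+1)$. For $1\le v\le M$ and $w\ge1$, a telescoping sum gives

$$
Z\Pr[rw+u'=v]=\frac1{\lfloor v/(w+1)\rfloor+1}-\frac1{\lfloor v/w\rfloor+1}\ge\frac1v-\frac V{v^2}.
$$

For $w=0$, the left side is $1/(v+1)-1/(M+1)$. In every case it is at least $1/v-V/v^2-1/M$.

Summing over $V<v\le M$ shows that the laws for any two inputs share mass at least

$$
1-\frac{\ln(V+1)+2}{\ln(M+1)}.
$$

There are constantly many independent entries. Taking $\log M$ to be a large constant times $B/\gamma$ proves the theorem. □

**Theorem 4:** Algo. 2 gives disguises of degree one with the following guarantees for all pairs of inputs.

1. For fixed $m,n$, total variation distance at most $\gamma$ is achieved with expansion $(B+\log(1/\gamma))^{O(1)}$.
2. Assume one-way functions as in the Fact, and let $m,n,B\le\mathrm{poly}(\kappa)$. Then computational indistinguishability is achieved with expansion $\mathrm{poly}(m,n,B,\kappa)$.

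*Proof:* Consider the blocks for a coefficient $v$ and a prime $q$. The block with $j\equiv v$ equals $(0,\mu_j)$ and occupies a uniform position. The other blocks are independent and uniform subject to having a nonzero first coordinate. Modulo $q$, the blocks therefore reveal the selected labels and nothing else.

The quotient $\lfloor(\alpha v+\beta)/q\rfloor$ lies between $0$ and $3U$. Replacing $\alpha v+\beta$ by its residue thus changes the law of a recorded integer by at most $2^{-\kappa'}$. If Step 3 records $L$ integers, the program is within distance $L2^{-\kappa'}$ of one generated from $\Gamma$ and the selected labels alone. The output of $\mathcal C$ is uniform because of the pad. The Fact now gives both security claims, with $\kappa'=\lceil\log(2L/\gamma)\rceil$ and $\kappa'=\kappa$ respectively.

By Lemma 6, the unique optimum contains the masked output bits. Given the key, removing the pad and assembling the integers are affine operations. The decoder is therefore a ratio of affine functions. The encoder is affine by Step 3.

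It remains to bound the size of $\mathcal C$. It is polynomial in general, because linear programming is in polynomial time. For fixed $m,n$, the circuit consists of Chinese remaindering and a constant number of integer additions, multiplications, comparisons and selections. These have depth $O(\log B)$ [19], so the formula size is polynomial in $B$. The weights in Lemma 6 have polynomial bit length in both cases. □

Each recorded integer depends on at most one private coefficient. Parties who share the key can therefore send their integers separately, provided that the solver colludes with none of them and returns only the output bits. The construction does not save computation, since the parties garble a circuit that solves (1).

### 5.2 Cost Analysis

**Theorem 5:** Fix $m\ge2$, $n\ge1$ and a degree $\Delta$ that is sufficiently large in terms of $m,n$. For $2^{-B}\le\gamma\le1/2$, let $X(B,\gamma)$ be the least expansion of a disguise of degree $\Delta$ with leakage at most $\gamma$. There are constants $c_1,c_2>0$, depending only on $m,n,\Delta$, such that

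$$
c_1\min\{B,1/\gamma\}^{1/6}\le X(B,\gamma)\le\min\{B,1/\gamma\}^{c_2}.
$$

*Proof:* Let $X=sR$. By Theorem 1, either $B<C\Delta^2X^6$ or $\gamma\ge1/(10^5X^3)$. This gives the lower bound. For the upper bound, use Theorem 3 when $1/\gamma\le B$, and Theorem 4(1) otherwise. □

Theorem 3 also shows that the dependence on $R$ in Theorem 1 is optimal for fixed, sufficiently large size and degree. Theorem 4(1) shows that its hypothesis on the precision cannot be removed.

## 6 Related Work

**Transformation-Based Optimization.** Du [2] and Vaidya [3] proposed hiding linear programs with random matrices. Mangasarian [4] and Li et al. [5] treated horizontally partitioned constraints, and Dreier and Kerschbaum [6] combined several transformations. CELS [1] builds on [4], [5], adding homomorphic encryption and a joint permutation. Encryption protects the computation of the tableau but does not change what the solver finally sees, so it does not affect our lower bounds.

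**Attacks.** Bednarz et al. [8] found problems in the early proposals. Hong and Vaidya [10] studied inference against horizontally partitioned programs. The closest work is that of Laud and Pankova [9], [11], [20], who attack published schemes through the geometry those schemes preserve and give negative evidence for broader geometric families. Their attacks on concrete schemes are more practical than ours. Theorem 1 instead gives a quantitative bound for every polynomial encoder, with no assumption on the feasible region. Theorem 4 shows that an impossibility result without a restriction on size would be false.

**Restricted Arithmetic Models.** Applebaum, Avron and Brzuska [21] prove lower bounds for cryptographic constructions that use a field as a black box. Our solver makes comparisons, and our keys may be tailored to the precision. Mulmuley [22] proves parallel lower bounds for computation without bit operations. As here, he restricts to a low-dimensional family of inputs and studies the polynomials on which the computation branches.

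**Techniques.** Lemma 1(a) is a discrete Remez-type inequality [12]. Determinants of monomials at integer points are central to the method of Bombieri and Pila [23]. Our normalized volume was suggested by the average vanishing order of a valuation, as studied by Blum and Jonsson [24]. The new step is to make this volume grow along a chain of indistinguishable encodings.

## 7 Conclusion

We have shown that a polynomial disguise of a linear program has inverse-polynomial statistical leakage whenever the input precision exceeds a fixed polynomial in its expansion and degree. For fixed dimensions and a sufficiently large fixed degree, this determines up to a polynomial the expansion needed for any leakage between $2^{-B}$ and $1/2$.

Three questions remain. First, the exponents in Theorem 5 do not match. Second, our explicit test covers only sizes up to a small multiple of $\log B$, so computationally secure disguises of intermediate size are not excluded. Finally, we do not know whether negligible statistical leakage is possible with size polynomial in both the dimensions and the precision.

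## References

[1] Y. Hong, J. Vaidya, H. Lu, P. Karras, and S. Goel. Collaborative search log sanitization: Toward differential privacy and boosted utility. *IEEE TDSC*, 2015.

[2] W. Du. *A Study of Several Specific Secure Two-Party Computation Problems*. Ph.D. thesis, Purdue University, 2001.

[3] J. Vaidya. Privacy-preserving linear programming. In *ACM SAC*, 2009.

[4] O. L. Mangasarian. Privacy-preserving horizontally partitioned linear programs. *Optimization Letters*, 6(3):431–436, 2012.

[5] W. Li, H. Li, and C. Deng. Privacy-preserving horizontally partitioned linear programs with inequality constraints. *Optimization Letters*, 7(1):137–144, 2013.

[6] J. Dreier and F. Kerschbaum. Practical privacy-preserving multiparty linear programming based on problem transformation. In *PASSAT*, 2011.

[7] T. Toft. Solving linear programs using multiparty computation. In *Financial Cryptography*, 2009.

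[8] A. Bednarz, N. Bean, and M. Roughan. Hiccups on the road to privacy-preserving linear programming. In *WPES*, pages 117–120, 2009.

[9] P. Laud and A. Pankova. New attacks against transformation-based privacy-preserving linear programming. Cryptology ePrint Archive, Paper 2013/355.

[10] Y. Hong and J. Vaidya. An inference-proof approach to privacy-preserving horizontally partitioned linear programs. *Optimization Letters*, 2014.

[11] P. Laud and A. Pankova. On the (im)possibility of privately outsourcing linear programming. In *CCSW*, 2013.

[12] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[13] F. Kerschbaum and O. Terzidis. Filtering for private collaborative benchmarking. In *ETRICS*, 2006.

[14] A. C. Yao. How to generate and exchange secrets. In *FOCS*, pages 162–167, 1986.

[15] Y. Ishai and E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. In *ICALP*, 2002.

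[16] B. Applebaum. Garbled circuits as randomized encodings of functions: A primer. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.

[17] B. Applebaum, Y. Ishai, and E. Kushilevitz. How to garble arithmetic circuits. *SIAM J. Computing*, 2014.

[18] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

[19] P. Beame, S. Cook, and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Computing*, 1986.

[20] A. Pankova. *Insecurity of Transformation-Based Privacy-Preserving Linear Programming*. Master's thesis, University of Tartu, 2013.

[21] B. Applebaum, J. Avron, and C. Brzuska. Arithmetic cryptography. *J. ACM*, 2017.

[22] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Computing*, 1999.

[23] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 1989.

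[24] H. Blum and M. Jonsson. Thresholds, valuations, and K-stability. *Advances in Mathematics*, 2020.
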